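# LIMITS OF ROOT-*n* CONVERGENCE IN POWER TRANSFORMATION-KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Positive data are often raised to a power before kernel smoothing, the power being chosen to minimize a scale-free measure of roughness. We find the local minimax rate for estimating this optimal power λ. The density is assumed to be positive at zero, to have an expansion of known order *r* there, to satisfy smoothness and tail conditions, and to have a unique nondegenerate optimum. Root-*n* is the minimax rate exactly when −1/4 < λ < 3/10. At the two critical powers a factor (log *n*)^{3/2} is lost, and we obtain the exact constant. Beyond them the exponent depends on λ itself. The exponential and half-normal densities both lie beyond the critical value 3/10. Arbitrarily close to either one, every estimator fails to be root-*n* consistent at some fixed density that is analytic up to the endpoint.

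*Keywords and Phrases:* Box–Cox transformation; minimax lower bound; optimal parameter; pilot bandwidth; shifted power family

## 1. INTRODUCTION

A kernel density estimator with a single bandwidth does poorly on skewed positive data. Wand, Marron and Ruppert (1991) therefore smooth a transformed sample, choosing the transformation that makes the new density least rough. Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $(0,\infty)$, and consider the power family

$$g_\lambda(x)=(x^\lambda-1)/\lambda,\qquad g_0(x)=\log x .$$

Write $f_Y$ for the density of $Y=g_\lambda(X)$, $m_i(\lambda)=EY^i$, and $V=m_2-m_1^2$. The optimal power $\lambda_f$ minimizes the scale-invariant criterion

$$L(\lambda)=V(\lambda)^{5/2}R(\lambda),\qquad R(\lambda)=\int (f_Y'')^2 . \tag{1.1}$$

Yang (2000) studied the estimation of this minimizer for general families, and proposed a twice-corrected estimator with a root-$n$ limit theorem. His assumptions require every transformed density to be smooth and rapidly decreasing on the whole line. He gives the exponential density as an example of rapid decrease, and the shifted power family as an intended application. However, a positive power of an exponential variable has a density that is not smooth at its endpoint. We show that this single point rules out the root-$n$ rate for every estimator, and we determine the rate that replaces it.

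Put $D=x\,d/dx$ and $A_\lambda=(D+1-2\lambda)(D+1-\lambda)$. At $y=g_\lambda(x)$ one has $f_Y=x^{1-\lambda}f$ and $d/dy=x^{-\lambda}D$. Hence

$$R(\lambda)=B_\lambda(f,f),\qquad B_\lambda(f_1,f_2)=\int_0^\infty x^{1-5\lambda}A_\lambda f_1\,A_\lambda f_2\,dx. \tag{1.2}$$

Fix $r>0$. For $f\in C^5(0,\infty)$ define

$$|f|_j=\max_{i\le j}\sup_{x>0}(1+x)^5|D^if(x)|,$$

$$\|f\|_r=|f|_5+|p|+\max_{i\le5}\sup_{0<x\le1}x^{-r}|D^i(f-p)(x)| .$$

Here $p$ is the polynomial of degree less than $r$ that makes the last term finite, and $|p|$ is the sum of its absolute coefficients. There is at most one such polynomial, and $\|f\|_r=\infty$ if there is none. We write $f(0)=p(0)$. For $r\ge5$, the last two terms are finite whenever $f$ is Hölder of order $r$ on $[0,1]$.

Let $\Lambda$ be a compact subinterval of $(-1/2,2/5)$. Our assumptions are:

- **A1:** $\|f\|_r<\infty$ and $f(0)>0$;
- **A2:** $L$ has a unique minimizer $\lambda_f$ over $\Lambda$, this point is interior, and $L''(\lambda_f)>0$.

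Under A1, the interval $(-1/2,2/5)$ is exactly the set of powers for which $Y$ has finite variance and $f_Y$ has a square integrable second weak derivative on $\mathbb R$.

Put $\ell=\log L$. Uniform statements refer to the class $\mathcal F_r(M)$ of densities with $\|f\|_r\le M$ and

$$R,V\ge \frac1M \text{ on }\Lambda,\qquad \operatorname{dist}(\lambda_f,\partial\Lambda)\ge \frac1M,\qquad \ell(\lambda)-\ell(\lambda_f)\ge\frac{(\lambda-\lambda_f)^2}M\text{ on }\Lambda. \tag{1.3}$$

Every density satisfying A1–A2 belongs to such a class. Indeed $R>0$, because $A_\lambda f=0$ has no nonzero bounded solution.

Apart from Yang (2000), the closest work concerns integrated squared derivatives on a fixed scale. Hall and Marron (1987), Bickel and Ritov (1988) and Laurent (1997) give estimators and rates for smooth densities, and Fan and Marron (1992) give the information bound for bandwidth selection. Van Es and Hoogstrate (1994) study kernel estimators of these integrals for nonsmooth densities. Cheng (1997) shows that local polynomial fitting restores the usual rates at a boundary. We also fit a polynomial at the boundary, but in the present problem no correction can restore the usual rate.

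The general principle that regular root-$n$ estimation needs a square integrable influence function is known; see van der Vaart (1991). Schick and Wefelmeyer (2009) and Khan and Tamer (2010) give other problems in which a failure of integrability slows the rate.

Section 2 locates the optimal power for a standard family of densities, constructs an estimator, and states matching lower bounds. Section 3 allows an unknown shift. All proofs are in Section 4.

## 2. ASYMPTOTICS AND AN OPTIMAL ESTIMATOR

At $y=g_\lambda(x)$, the fourth derivative of $f_Y$ equals

$$T_\lambda f=(D+2\lambda)(D+\lambda)\{x^{1-5\lambda}A_\lambda f\}=x^{1-5\lambda}\prod_{j=1}^4(D+1-j\lambda)f .$$

Up to centering, the influence function of $\lambda_f$ will be

$$\psi_f(x)=-\frac1{\ell''(\lambda_f)}\frac{\partial}{\partial\lambda}\bigg|_{\lambda_f}\left[\frac{2T_\lambda f(x)}{R(\lambda)}+\frac52\,\frac{g_\lambda(x)^2-2m_1(\lambda)g_\lambda(x)}{V(\lambda)}\right]. \tag{2.1}$$

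Near zero it contains the terms $x^{1-5\lambda}\log x$ and $x^{2\lambda}\log x$. Both are square integrable only for $-1/4<\lambda<3/10$. The first question is therefore whether the criterion ever selects a power outside this interval.

**THEOREM 1** *(i) Let $f(x)\propto\exp(-x^\gamma)$ with $\gamma\ge1$. Then $L$ has a unique minimizer over $(-1/2,2/5)$, and*

$$3/10<\lambda_f<2/5,\qquad L''(\lambda_f)>0 .$$

*Moreover, $\lambda_f\to2/5$ as $\gamma\to\infty$.*

*(ii) Every interior point of $\Lambda$ equals $\lambda_f$ for some density satisfying A2, and A1 for all $r$.*

The densities in (i) satisfy A1 for $r\le\gamma$, and for all $r$ when $\gamma$ is an integer. They satisfy A2 whenever the interior of $\Lambda$ contains the minimizer.

Replacing $X$ by $X^c$, $c>0$, just divides the optimal power by $c$. After this change of variable, the results below also apply to all Weibull distributions and all gamma distributions with shape at most one.

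To describe the rate, let

$$h=\exp\{-\lfloor (\log n)/(2r+1)\rfloor\},\qquad \alpha=\alpha(\lambda)=\min\{2-5\lambda,\ 1+2\lambda,\ 2/3\},$$

$$w_\lambda(x)=x^{\alpha-1}\{1+|1-3\lambda|\log(1/x)\},\qquad \rho_n(\lambda)^2=\frac1n\int_h^1w_\lambda(x)^2dx .$$

Thus $nh^{2r+1}\asymp1$, and for fixed $\lambda$,

$$\rho_n(\lambda)\asymp\begin{cases}
n^{-(r+1+2\lambda)/(2r+1)}\log n,&-1/2<\lambda<-1/4,\\
n^{-1/2},&-1/4<\lambda<3/10,\\
n^{-1/2}(\log n)^{3/2},&\lambda=-1/4\text{ or }3/10,\\
n^{-(r+2-5\lambda)/(2r+1)}\log n,&3/10<\lambda<2/5,\ \lambda\ne1/3,\\
n^{-(r+1/3)/(2r+1)},&\lambda=1/3 .
\end{cases} \tag{2.2}$$

Our estimator uses a pilot bandwidth that varies with location. Take a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\chi(u-k)=1$. Put

$$\chi_k(x)=\chi(\log x-k),\qquad k_0=\log h,\qquad \chi_*=\sum_{k<k_0}\chi_k .$$

Then $\chi_*=1$ on $(0,h/e]$ and $\chi_*=0$ on $[h,\infty)$. Let $B_{k,\lambda}$ be the form (1.2) with the factor $\chi_k$ inserted, and set

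$$T_{k,\lambda}f=(D+2\lambda)(D+\lambda)\{\chi_kx^{1-5\lambda}A_\lambda f\}.$$

Define $B_{*,\lambda}$ and $T_{*,\lambda}$ in the same way from $\chi_*$. The differential operator $Q_\lambda=T_{*,\lambda}-\chi_*T_\lambda$ has coefficients supported in $[h/e,h]$.

Let $K$ be a smooth symmetric kernel supported in $[-1,1]$, with integral one and vanishing moments of orders one to four. For $k\ge k_0$ put

$$b_k=(ne^k)^{-2/19},\qquad K_{k,i}(x)=\frac1{X_ib_k}K\!\left(\frac{\log x-\log X_i}{b_k}\right).$$

Near zero we use the orthonormal polynomials $\phi_l$ of $[0,1]$, and estimate $f$ by

$$\hat p(x)=\sum_{0\le l<r}\phi_l(x/h)\,\frac1{nh}\sum_{i=1}^n\phi_l(X_i/h)1\{X_i\le h\}.$$

Let $P_n$ be the empirical measure, and define

$$d\hat\mu=(1-\chi_*)\,dP_n+\chi_*\hat p\,dx,\qquad \hat m_i(\lambda)=\int g_\lambda^i\,d\hat\mu,$$

$$\hat R(\lambda)=\sum_{k\ge k_0}\sum_{i\ne j}\frac{B_{k,\lambda}(K_{k,i},K_{k,j})}{n(n-1)}+B_{*,\lambda}(\hat p,\hat p)+2\int Q_\lambda\hat p\,(dP_n-\hat p\,dx). \tag{2.3}$$

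Only finitely many $k$ contribute. The last term cancels the first-order error created where the polynomial and kernel estimates meet. Finally, let $\hat\lambda$ be the smallest minimizer over $\Lambda$ of $(\hat m_2-\hat m_1^2)_+^{5/2}\hat R$. The construction uses $r$, but it uses neither $M$ nor knowledge of which case of (2.2) holds.

**THEOREM 2** *(i) For every $r>0$ and $M$,*

$$\lim_{z\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal F_r(M)}\Pr\nolimits_f\{|\hat\lambda-\lambda_f|>z\rho_n(\lambda_f)\}=0 .$$

*(ii) Let $f$ satisfy A1–A2, and let $\varepsilon>0$. There are $c,M>0$ and, for all large $n$, densities $f_n\in\mathcal F_r(M)$ with $\|f_n-f\|_r\le\varepsilon$, such that every estimator $\lambda_n^*$ satisfies*

$$\max_{\tilde f\in\{f,f_n\}}\Pr\nolimits_{\tilde f}\{|\lambda_n^*-\lambda_{\tilde f}|\ge c\rho_n(\lambda_{\tilde f})\}\ge1/4 .$$

*If $f$ is Hölder of order $r$ on $[0,2]$, then $f_n-f$ can also be given Hölder norm at most $\varepsilon$ there.*

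On the closed interval between the critical powers, the constant is optimal too. For $-1/4<\lambda_f<3/10$ put $s_n^2=n^{-1}\operatorname{var}\psi_f(X)$. At the critical powers put

$$s_n^2=\frac{\kappa^2f(0)}{3(2r+1)^3}\,\frac{(\log n)^3}{n},\qquad
\kappa=\begin{cases}7f(0)/(125R\ell''),&\lambda_f=3/10,\\ 80/(V\ell''),&\lambda_f=-1/4,\end{cases} \tag{2.4}$$

where $R$, $V$ and $\ell''$ are evaluated at $\lambda_f$.

**THEOREM 3** *Let $f$ satisfy A1–A2 with $-1/4\le\lambda_f\le3/10$. Then $0<s_n<\infty$ for $n\ge2$. For each real $t$ and all large $n$ there are densities $f_{n,t}$, with $f_{n,0}=f$ and $\|f_{n,t}-f\|_r\to0$, under which*

$$(\hat\lambda-\lambda_{f_{n,t}})/s_n\xrightarrow{D}N(0,1).$$

*For these densities, every sequence of estimators $\lambda_n^*$ and every $z>0$ satisfy*

$$\sup_{I\ \mathrm{finite}}\liminf_{n\to\infty}\max_{t\in I}\Pr\nolimits_{f_{n,t}}\{|\lambda_n^*-\lambda_{f_{n,t}}|>zs_n\}\ge\Pr\{|N(0,1)|>z\}.$$

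Yang's theorem concerns a fixed, infinitely smooth density. Theorem 2 leaves open whether root-$n$ convergence survives in that weaker sense. The next result shows that it does not.

Given $f$, let $\mathcal E$ be the space of functions

$$u(x)=\int_{[0,1]}e^{-tx}\,d\nu(t)\quad\text{with}\quad\int uf=0,$$

where $\nu$ is a finite signed measure. It is a Banach space when $\|u\|$ is the total variation of $\nu$.

**THEOREM 4** *Let $f$ satisfy A1–A2 with $\lambda_f\notin[-1/4,3/10]$. For sufficiently small $\varepsilon>0$, all the densities $f_u=(1+u)f$ with $u\in\mathcal E$ and $\|u\|<\varepsilon$ satisfy A1–A2. For any sequence of estimators $\lambda_n^*$, the set of $u$ in this ball for which*

$$\sqrt n(\lambda_n^*-\lambda_{f_u})=O_P(1)\quad\text{under }f_u$$

*is of first category. In particular, its complement is dense in the ball.*

When $f$ is exponential or half-normal, each $f_u$ extends to an entire function, and all its derivatives decay at least exponentially on $[0,\infty)$. So even this much smoothness does not restore the root-$n$ rate.

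The size of the loss varies. Numerical evaluation of (4.2) below, which is not used in any proof, gives $\lambda_f\approx0.308$ for the exponential density and $\lambda_f\approx0.38$ for the half-normal. For $r=1$ the exponents in (2.2) are about $0.49$ and $0.37$. As $\lambda_f$ approaches $2/5$, the exponent falls to $r/(2r+1)$, the exponent for estimating $f(0)$ itself. We have not determined the exact constant outside $[-1/4,3/10]$, or the cost of not knowing $r$.

## 3. VECTOR PARAMETER CASE

Suppose now that the observations have density $f(x-\tau)$, with the endpoint $\tau$ unknown. The shifted power family consists of the maps $g_\lambda(x-\beta)$ with $\beta\le\tau$ and $\lambda\in\Lambda$.

We interpret $f_Y''$ in (1.1) as a weak derivative on the whole line. If $\beta<\tau$, then $f_Y$ has a jump and the criterion is infinite. Under A1–A2 the optimal vector is therefore $(\tau,\lambda_f)$.

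Let $\hat\tau=\min_i X_i$. Let $\tilde\lambda$ be the estimator of Section 2 computed from the $n-1$ positive differences $X_i-\hat\tau$.

**PROPOSITION 3.1** *Let $r\ge5$. Uniformly over all $\tau$, and all $f\in\mathcal F_r(M)$ that have $f(0)\ge1/M$ and Hölder norm of order $r$ at most $M$ on $[0,2]$,*

$$\hat\tau-\tau=O_P(1/n),\qquad \tilde\lambda-\lambda_f=O_P(\rho_n(\lambda_f)).$$

The lower bounds of Section 2 hold even when $\tau$ is known. Thus (2.2) is also the local minimax rate for the power in this two-parameter problem.

## 4. PROOFS

We first prove Theorem 1. We then linearize $\lambda_f$ and $\hat\lambda$, and derive the remaining results from these two expansions.

If $\Phi$ is the distribution function of $\log X$, Hoeffding's covariance identity gives

$$V(\lambda)=\iint e^{\lambda(u+v)}\{\Phi(u\wedge v)-\Phi(u)\Phi(v)\}\,du\,dv . \tag{4.1}$$

The expression in braces is nonnegative, so $(\log V)''\ge0$.

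*Proof of Theorem 1* (i) Put $a=1/\gamma\le1$, $\mu=a\lambda$ and $z=2a-5\mu$. The variable $X^\gamma$ has the gamma distribution with shape $a$, and $g_\lambda(X)=a\,g_\mu(X^\gamma)$. By scale invariance we may compute $L$ from $g_\mu(X^\gamma)$. In this part of the proof $R$ and $V$ refer to that variable, and $-a/2<\mu<2a/5$.

*Step 1: an explicit formula.* Let $q(u)=\exp(zu/2-e^u)/\Gamma(a)$. Substituting $x=e^u$ in (1.2) gives

$$R=\int\{(\partial_u+\tfrac12\mu)(\partial_u+\tfrac32\mu)q\}^2=\int q_{uu}^2+\tfrac52\mu^2\int q_u^2+\tfrac9{16}\mu^4\int q^2 .$$

These are gamma integrals:

$$\int q^2=\frac{2^{-z}\Gamma(z)}{\Gamma(a)^2},\qquad \int q_u^2=\frac z4\int q^2,\qquad \int q_{uu}^2=\frac{3z^2+2z}{16}\int q^2 .$$

Gauss's formula ${}_2F_1(-\mu,-\mu;a;1)=\Gamma(a)\Gamma(a+2\mu)/\Gamma(a+\mu)^2$, valid for $a+2\mu>0$, gives

$$V=\frac{\Gamma(a+\mu)^2}{a\Gamma(a)^2}\,S,\qquad S=\sum_{k\ge1}t_k,\qquad t_k=\prod_{j=1}^{k-1}\frac{(j-\mu)^2}{(j+a)(j+1)} .$$

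The series and its differentiated series converge locally uniformly in $\mu$. Consequently

$$L\propto\Gamma(a+\mu)^5S^{5/2}\,\Gamma(1+z)\,2^{-z}H,\qquad H=2+3z+10\mu^2+9\mu^4/z. \tag{4.2}$$

Let $\Psi$ be the digamma function, and let primes on $\ell,S,H,V,t_k$ denote derivatives in $\mu$. Then

$$\ell'=5\{\Psi(a+\mu)-\Psi(1+z)\}+\tfrac52S'/S+5\log2+H'/H. \tag{4.3}$$

We shall use the inequality $\Psi'(y)=\sum_{j\ge0}(y+j)^{-2}\ge y^{-1}+\frac12y^{-2}$.

*Step 2: $\ell'<0$ for $\mu\le0.3a$.* Here $a+\mu\le1.3$ and $(1+z)-(a+\mu)\ge0.2$. Since $\Psi$ is increasing and concave and $\Psi'$ is convex,

$$5\{\Psi(1+z)-\Psi(a+\mu)\}\ge5\{\Psi(1.5)-\Psi(1.3)\}\ge\Psi'(1.4).$$

Moreover, $\Psi'(1.4)\ge1.4^{-2}+2.4^{-2}+3.4^{-1}+\frac12\,3.4^{-2}>1.02$.

Next,

$$1-2S'-S=\sum_{k\ge2}\frac{t_k}{(1-\mu)^2}\left\{(1-\mu)(3+\mu)+4\sum_{j=2}^{k-1}\frac{(1-\mu)^2}{j-\mu}\right\}.$$

Each summand is positive, and is decreasing in $a$ and in $\mu\in(-1/2,0.3]$. At $a=1$ and $\mu=0.3$, the first three exceed $0.577$, $0.277$ and $0.153$. Their sum exceeds one, so $S'/S<-1/2$.

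Finally, $H'=-15+20\mu+36\mu^3/z+45\mu^4/z^2$. If $0\le\mu\le0.3a$, then $\mu/z\le0.6$, and

$$H'+1.2H\le-5.4+2\mu+49.8\mu^2+6.48\mu^3<0 .$$

If $\mu<0$, then $|\mu|/z<1/9$ and $|\mu|<1/2$, and

$$H'+1.2H\le-5.4-2|\mu|+12\mu^2+1.2|\mu|^3<0 .$$

Substitution in (4.3) gives $\ell'<-1.02-1.25+3.466-1.2<0$.

*Step 3: $\ell''>0$ for $0.3a\le\mu<0.4a$.* Write $H=H_1+H_2$, with $H_2=9\mu^4/z$. Positivity of the second logarithmic derivative is preserved under sums. It is therefore enough to prove it for $V^{5/2}\Gamma(1+z)H_i$, $i=1,2$.

For $i=2$ we have $z\le5\mu/3$, so $(\log H_2)''=25/z^2-4/\mu^2>0$. The other two factors are log-convex.

For $i=1$, use $H_1\ge2(1+z)$ and $\Psi'(1+z)\ge\frac32(1+z)^{-2}$ to obtain

$$25\Psi'(1+z)+(\log H_1)''\ge\frac{190-(15-20\mu)^2}{H_1^2}.$$

This is positive if $\mu\ge0.1$, and then (4.1) finishes the argument. If $\mu<0.1$, it is at least $-35/4$, and $a+\mu<1/2$. Since

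$$(\log S)''\ge\sum_k(t_k/S)(\log t_k)''\ge-2\Psi'(1-\mu),$$

we then have

$$\tfrac52(\log V)''\ge5\{\Psi'(a+\mu)-\Psi'(1-\mu)\}\ge5(4-0.9^{-2})>35/4 .$$

This completes Step 3.

Since $L\to\infty$ as $\mu\uparrow0.4a$, Steps 2 and 3 prove the assertions for fixed $\gamma$. Now fix $\lambda\in(0,2/5)$ and let $a\to0$. In (4.3), $\Psi(a+\mu)\to-\infty$, while the other contributions are bounded above. Hence the minimizer eventually exceeds $\lambda$.

(ii) Let $\lambda^\circ$ be an interior point of $\Lambda$, and take a nonzero $\eta\in C_c^\infty(\mathbb R)$. Define

$$f(x)=e^{-x}+x^{-1}D\{N^{-2}\eta(\log x-c)\sin(N\log x)\}.$$

For $c$ in a compact set and $N$ large, this is a density satisfying A1 for all $r$.

As $N\to\infty$, $V$ converges to the variance function of the exponential density, and

$$N^{-2}R(\lambda)\to\tfrac12e^{-5c\lambda}\int e^{-5\lambda u}\eta(u)^2du .$$

Both limits hold in $C^2(\Lambda)$, uniformly in $c$. Hence $\ell-2\log N\to\ell_0(\lambda)-5c\lambda$, where $\ell_0$ does not depend on $c$. By (4.1) and the strict log-convexity of the last integral, $\ell_0''>0$.

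Let $c$ range over a compact interval centered at $\ell_0'(\lambda^\circ)/5$. For large $N$, we have $\ell''>0$ on $\Lambda$ for all these $c$, and $\ell'(\lambda^\circ)$ has opposite signs at the two extreme values of $c$. Some intermediate $c$ gives $\ell'(\lambda^\circ)=0$. Q.E.D.

From now on, $C$ and $c$ denote positive constants that may change from line to line. In statements about $\mathcal F_r(M)$ they depend only on $r,M,\Lambda,K$ and $\chi$.

Write $l(x)=1+\log(1/x)$ for $x\le1$. For $f\in\mathcal F_r(M)$, $\lambda\in\Lambda$, $i=1,2$ and $j\le3$,

$$|\partial_\lambda^jT_\lambda f(x)|+|\partial_\lambda^jg_\lambda^i(x)|\le\begin{cases}Cx^{\alpha-1}l(x)^j,&x\le1,\\ Cx,&x\ge1.\end{cases} \tag{4.4}$$

For $T_\lambda f$ this is immediate. For the other term use $g_\lambda(x)=\int_0^{\log x}e^{\lambda t}dt$. On $(0,1]$ this gives the bound $Cx^{2\lambda}l(x)^j$ if $\lambda\le-1/8$, and $Cx^{-1/3}$ otherwise.

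Let $\theta_f=(R,m_1,m_2)$. It is bounded in $C^3(\Lambda)$ uniformly over $\mathcal F_r(M)$. For a function $\Delta=(\Delta_0,\Delta_1,\Delta_2)$ of $\lambda$, put

$$J_f(\Delta)=-\frac1{\ell''(\lambda_f)}\frac{\partial}{\partial\lambda}\bigg|_{\lambda_f}\left[\frac{\Delta_0}R+\frac52\,\frac{\Delta_2-2m_1\Delta_1}V\right],\qquad e(\Delta)=|\Delta(\lambda_f)|+|\Delta'(\lambda_f)| .$$

Thus $\psi_f(x)=J_f(2T_\lambda f(x),g_\lambda(x),g_\lambda(x)^2)$.

**LEMMA 4.1** *Let $f\in\mathcal F_r(M)$. There are constants $c,M'$ such that, if $\|\Delta\|_{C^2(\Lambda)}\le c$, the criterion formed from $\theta_f+\Delta$ satisfies (1.3) with constant $M'$. Its minimizer $\bar\lambda$ satisfies*

$$|\bar\lambda-\lambda_f-J_f(\Delta)|\le C\|\Delta\|_{C^2}\,e(\Delta).$$

*Proof* Let $\bar\ell$ be the logarithm of the new criterion. Then $\|\bar\ell-\ell\|_{C^2}\le C\|\Delta\|_{C^2}$. Also $\ell''(\lambda_f)\ge2/M$, and $\ell'''$ is bounded.

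Hence, for a fixed small $d<1/(2M)$ and sufficiently small $c$, we have $\bar\ell''\ge1/M$ on $|\lambda-\lambda_f|\le d$. We also have $\bar\ell(\lambda)-\bar\ell(\lambda_f)\ge d^2/(2M)$ on $|\lambda-\lambda_f|\ge d$. These facts give (1.3) for the new criterion, together with

$$\bar\lambda-\lambda_f=-\bar\ell'(\lambda_f)/\bar\ell''(\xi)$$

for an intermediate point $\xi$.

Taylor's formula gives $\bar\ell'(\lambda_f)=-\ell''(\lambda_f)J_f(\Delta)+O(e(\Delta)^2)$. Thus $|\bar\lambda-\lambda_f|\le Ce(\Delta)$, and so $\bar\ell''(\xi)=\ell''(\lambda_f)+O(\|\Delta\|_{C^2})$. The result follows. Q.E.D.

**LEMMA 4.2** *Uniformly over $\mathcal F_r(M)$, $|\psi_f|\le Cw_{\lambda_f}$ on $(0,1]$, and $|\psi_f(x)|\le Cx$ on $[1,\infty)$. Under A1–A2, $\psi_f$ is not constant on any interval $(0,x_0)$. If in addition $\alpha=\alpha(\lambda_f)\le1/2$, there is a $\kappa\ne0$ such that, as $x\to0$,*

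$$\psi_f(x)\sim\begin{cases}\kappa x^{\alpha-1}\log(1/x),&\lambda_f\ne1/3,\\ \kappa x^{-2/3},&\lambda_f=1/3.\end{cases} \tag{4.5}$$

*At the critical powers, $\kappa$ is given by (2.4).*

*Proof* Let $\pi(\lambda)=\prod_{j=1}^4(1-j\lambda)$. Since $D^j(f-f(0))=O(x^{r\wedge1})$ for $j\le4$,

$$\partial_\lambda\frac{2T_\lambda f}R=\frac2R\,x^{1-5\lambda}\left[f(0)\{5\pi\log(1/x)+\pi'-\pi R'/R\}+O(x^{r\wedge1}l(x))\right]. \tag{4.6}$$

We have $|\pi|\le C|1-3\lambda|$. Together with (4.4) and the two bounds following it, this proves the upper bounds.

The derivative of the second term in the brackets of (2.1) is

$$\begin{cases}
-\{5/(\lambda^2V)+o(1)\}\,x^{2\lambda}\log(1/x),&\lambda<0,\\
\{5/(2V)+o(1)\}(\log x)^3,&\lambda=0,\\
\text{const}+\{5EX^\lambda/(\lambda^2V)+o(1)\}\,x^\lambda\log(1/x),&\lambda>0 .
\end{cases} \tag{4.7}$$

For $\lambda_f\le0$, (4.7) is unbounded while (4.6) tends to zero. For $\lambda_f\ge1/5$, (4.7) is bounded while (4.6) is unbounded, because the zeros of $\pi$ are simple and $\pi(1/5)\neq0$. For $0<\lambda_f<1/5$, both leading nonconstant terms are positive, so they cannot cancel. Thus $\psi_f$ is never constant near zero.

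If $\lambda_f\le-1/4$, we obtain (4.5) with $\kappa=5/(\lambda_f^2V\ell'')$. The only zero of $\pi$ in $[3/10,2/5)$ is $1/3$. Away from that point $\kappa=-10\pi(\lambda_f)f(0)/(R\ell'')$, and at that point $\kappa=-4f(0)/(9R\ell'')$. Q.E.D.

For a function $\delta$, and with $\alpha=\alpha(\lambda_f)$, put

$$W(\delta)=\int_0^1x^{\alpha-1}l(x)\max_{j\le2}|D^j\delta|\,dx+\int_1^\infty x\max_{j\le2}|D^j\delta|\,dx\le C|\delta|_2 .$$

**LEMMA 4.3** *Let $f\in\mathcal F_r(M)$, and let $f+\delta$ be a density with $|\delta|_2\le c$. Then $f+\delta$ satisfies (1.3) with constant $M'$, and*

$$\Big|\lambda_{f+\delta}-\lambda_f-\int\psi_f\delta\Big|\le C|\delta|_2W(\delta).$$

*In particular, $|\lambda_{f+\delta}-\lambda_f|\le C|\delta|_2$.*

*Proof* Integration by parts gives $B_\lambda(f,\delta)=\int\delta\,T_\lambda f$. The boundary terms vanish, being $O(x^{2-5\lambda})$ at zero and $O(x^{-8-5\lambda})$ at infinity. Therefore

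$$\Delta=\theta_{f+\delta}-\theta_f=\int(2T_\lambda f,g_\lambda,g_\lambda^2)\,\delta\,dx+(B_\lambda(\delta,\delta),0,0).$$

By (1.2) and (4.4), $\|\Delta\|_{C^2}\le C|\delta|_2$ and $e(\Delta)\le CW(\delta)$. The last summand and its derivative at $\lambda_f$ are bounded by $C|\delta|_2W(\delta)$. Now apply Lemma 4.1. Q.E.D.

We turn to the estimator. Let $P$ be the law with density $f$. Since $\alpha$ is bounded away from zero on $\Lambda$, the following hold uniformly in $\lambda$ for large $n$:

$$n^{-1/2}+h^{r+1}w_\lambda(h)\le C\rho_n(\lambda),\qquad \rho_n(\lambda)\le Cn^{-c}, \tag{4.8}$$

$$\frac1n\int_{h/e}^1w_\lambda^2\le C\rho_n(\lambda)^2,\qquad \int_0^hw_\lambda\, l^j\le Chw_\lambda(h)(\log n)^j\quad(j\le3). \tag{4.9}$$

Also, $\rho_n(\lambda')/\rho_n(\lambda)\to1$ uniformly when $|\lambda'-\lambda|\le n^{-c}$.

Each coefficient of $\hat p-p$ in the basis $\phi_l(\cdot/h)$ has mean $O(h^r)$ and variance $O(1/(nh))=O(h^{2r})$. Hence

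$$E\max_{j\le4}\sup_{x\le h}|D^j(\hat p-f)(x)|^2\le Ch^{2r}. \tag{4.10}$$

**LEMMA 4.4** *Uniformly over $f\in\mathcal F_r(M)$, $\lambda\in\Lambda$ and $j\le3$,*

$$E\Big|\partial_\lambda^j\Big\{\hat R-R-2\int T_\lambda f\,d(\hat\mu-P)\Big\}\Big|\le Cn^{-c}\rho_n(\lambda).$$

*Proof* *Step 1: one block.* Fix $k\ge k_0$. We split the $k$th U-statistic in (2.3) into its mean, linear part and degenerate part, as in Yang (2000). Put

$$N=ne^k,\qquad b=b_k\le1,\qquad \omega=(1+|k|)^je^{(2-5\lambda)k},\qquad q=\min(1,e^{-5k}).$$

Let $F(u)=f(e^u)$ and $U=\log X$. On $|u-k|\le3$, the derivatives of $F$ up to order five are bounded by $Cq$, and the density of $U$ is bounded by $Cqe^k$.

In the variable $u$, $\partial_\lambda^jB_{k,\lambda}$ is a symmetric form

$$\mathcal B(F_1,F_2)=\sum_{i,i'\le2}\int c_{ii'}F_1^{(i)}F_2^{(i')}du=\int F_2\,\mathcal TF_1\,du .$$

The coefficients $c_{ii'}$ are supported in $|u-k|\le1$, and their derivatives up to order three are bounded by $C\omega$. The operator $\mathcal T$ has order four, and $e^{-u}\mathcal TF(u)=\partial_\lambda^jT_{k,\lambda}f(e^u)$.

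With $K_b=b^{-1}K(\cdot/b)$, the mean of $K_{k,1}(e^u)$ is $F_b=K_b*F$. Taylor's formula gives $|F_b^{(i)}-F^{(i)}|\le Cqb^{5-i}$ for $i\le4$ and $|u-k|\le2$. The bias of the U-statistic is therefore

$$2\int(F_b-F)\mathcal TF+\mathcal B(F_b-F,F_b-F)=O(\omega qb^5).$$

Its linear part is twice the centered sample mean of $e^{-U}(K_b*\mathcal TF_b)(U)$. Now $|\mathcal TF_b-\mathcal TF|\le C\omega qb$, and $\mathcal TF$ has Lipschitz constant at most $C\omega q$. Replacing $K_b*\mathcal TF_b$ by $\mathcal TF$ thus changes each summand by at most $Ce^{-k}\omega qb\,1\{|U-k|\le2\}$. The resulting error has standard deviation at most $C\omega qbN^{-1/2}$.

The kernel of the U-statistic is bounded by $C\omega e^{-2k}b^{-5}$. It vanishes unless $|U_1-k|\le2$, $|U_2-k|\le2$ and $|U_1-U_2|\le2b$. This event has probability at most $Cq^2e^{2k}b$. The degenerate part therefore has standard deviation at most $C\omega qb^{-9/2}/N$.

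Since $b=N^{-2/19}$, all three errors are at most $C\omega qN^{-10/19}$.

*Step 2: summation.* Because $2-5\lambda<9/2$, the sum of these bounds over $k\ge0$ is $O(n^{-10/19})$. For $k_0\le k<0$, monotonicity in $k$ and (4.8) give $e^{\alpha k}(ne^k)^{-1/2}\le C\rho_n(\lambda)$. The sum over these $k$ is thus at most

$$C(\log n)^4(nh)^{-1/38}\rho_n(\lambda).$$

Moreover, $\sum_{k\ge k_0}T_{k,\lambda}=(1-\chi_*)T_\lambda-Q_\lambda$. Up to an error of the size claimed, the first term of (2.3) therefore equals

$$R-B_{*,\lambda}(f,f)+2\int\{(1-\chi_*)T_\lambda f-Q_\lambda f\}\,d(P_n-P). \tag{4.11}$$

*Step 3: the boundary.* Integration by parts gives

$$B_{*,\lambda}(\hat p,\hat p)=B_{*,\lambda}(f,f)+2\int(\chi_*T_\lambda f+Q_\lambda f)(\hat p-f)\,dx+B_{*,\lambda}(\hat p-f,\hat p-f).$$

Adding this and the last term of (2.3) to (4.11), we obtain

$$R+2\int T_\lambda f\,d(\hat\mu-P)+B_{*,\lambda}(\hat p-f,\hat p-f)+2\int Q_\lambda(\hat p-f)\,(dP_n-\hat p\,dx).$$

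By (4.10), the $j$th derivative of the third term has expected absolute value at most $Ch^{2-5\lambda+2r}(\log n)^j$.

For the fourth term, note that any nonrandom $\varphi$ supported in $(0,h]$ with $|\varphi|\le1$ satisfies

$$\Big\{E\Big(\int\varphi\,(dP_n-\hat p\,dx)\Big)^2\Big\}^{1/2}\le C(h/n)^{1/2}+Ch^{r+1}\le Ch^{r+1}.$$

Write $\hat p-f=(\hat p-p)+(p-f)$. Then $\partial_\lambda^jQ_\lambda(\hat p-f)$ is a combination of a bounded number of such functions $\varphi$. Its coefficients have root mean square at most $Ch^{1-5\lambda+r}(\log n)^j$. By the Cauchy–Schwarz inequality, the fourth term obeys the same bound as the third. By (4.8), that bound is at most $Ch^r(\log n)^3\rho_n(\lambda)$. Q.E.D.

**PROPOSITION 4.1** *Uniformly over $\mathcal F_r(M)$,*

$$\hat\lambda-\lambda_f=\int(1-\chi_*)\psi_f\,d(P_n-P)+\int\chi_*\psi_f\,(\hat p-f)\,dx+o_P(\rho_n(\lambda_f)).$$

*The first two terms have expected absolute values at most $C\rho_n(\lambda_f)$ and $Ch^{r+1}w_{\lambda_f}(h)$, respectively.*

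*Proof* Suppose that $|\varphi|\le w_\lambda l^j$ on $(0,1]$ and $|\varphi(x)|\le x$ on $(1,\infty)$. A variance bound, together with (4.9) and (4.10), gives

$$E\Big|\int(1-\chi_*)\varphi\,d(P_n-P)\Big|\le C(\log n)^j\rho_n(\lambda),$$

$$E\Big|\int\chi_*\varphi\,(\hat p-f)\,dx\Big|\le C(\log n)^jh^{r+1}w_\lambda(h).$$

With $j=0$ and Lemma 4.2, these prove the last assertion.

Put $\Delta=(\hat R,\hat m_1,\hat m_2)-\theta_f$. The same two bounds, with (4.4) and Lemma 4.4, show that

$$E|\Delta^{(j)}(\lambda)|\le C(\log n)^3\rho_n(\lambda),\qquad j\le3 .$$

Since $\|\Delta\|_{C^2}\le C\sum_{j\le3}\int_\Lambda|\Delta^{(j)}|$, it follows that $E\|\Delta\|_{C^2}\le Cn^{-c}$. By Markov's inequality, Lemma 4.1 applies with probability tending to one, and its remainder is $o_P(\rho_n(\lambda_f))$. Finally, Lemma 4.4 gives

$$J_f(\Delta)=\int\psi_f\,d(\hat\mu-P)+o_P(\rho_n(\lambda_f)).$$

All these bounds are uniform over the class. Q.E.D.

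*Proof of Theorem 3* Lemma 4.2 shows that $0<s_n<\infty$ and $s_n\asymp\rho_n(\lambda_f)$. Put $\sigma_n^2=ns_n^2$. We shall choose $u_n\in C_c^\infty(0,\infty)$ and set

$$\xi_n=\frac{u_n-Eu_n(X)}{\sqrt n\,\sigma_n},\qquad f_{n,t}=f(1+t\xi_n).$$

The functions $u_n$ will have the following properties, all moments being taken under $f$:

$$\operatorname{var}u_n\sim\operatorname{cov}(u_n,\psi_f)\sim\sigma_n^2,\qquad E\{u_n-(1-\chi_*)\psi_f\}^2=o(\sigma_n^2), \tag{4.12}$$

$$\sup|\xi_n|+\|f\xi_n\|_r\to0,\qquad |f\xi_n|_2\,W(f\xi_n)=o(s_n). \tag{4.13}$$

If $-1/4<\lambda_f<3/10$, then $\psi_f\in L^2(P)$. Let $u_n\to\psi_f$ in $L^2(P)$, so slowly that $\sup|\xi_n|+\|f\xi_n\|_r=O(n^{-1/3})$. Both (4.12) and (4.13) follow.

At a critical power take

$$u_n(x)=\kappa x^{-1/2}\log(1/x)\sum_{k_0\le k<0}\chi_k(x).$$

Then $Eu_n=O(1)$, and (4.12) follows from (4.5) and

$$\kappa^2f(0)\int_h^1x^{-1}\log^2(1/x)\,dx\sim\sigma_n^2 .$$

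The function $u_n$ is supported in $[h/e,1]$, where $|D^ju_n|\le C_jx^{-1/2}l(x)$. Hence

$$\sup|\xi_n|+\|f\xi_n\|_r\le\frac{Ch^{-r-1/2}\log n}{\sqrt n\,\sigma_n}=O((\log n)^{-1/2}),$$

$$W(f\xi_n)\le\frac{C(\log n)^3}{\sqrt n\,\sigma_n}=O(s_n).$$

This proves (4.13).

In either case $f_{n,t}$ is a density for large $n$, and Lemma 4.3 gives

$$(\lambda_{f_{n,t}}-\lambda_f)/s_n\to t. \tag{4.14}$$

Let $Z_n=\sum_i\xi_n(X_i)$. Under $f$, its summands are centered and uniformly small, and their total variance tends to one. Consequently

$$Z_n\xrightarrow{D}N(0,1),\qquad \sum_i\log\frac{f_{n,t}(X_i)}{f(X_i)}=tZ_n-\frac{t^2}2+o_P(1). \tag{4.15}$$

Because $\alpha\ge1/2$, the boundary term in Proposition 4.1 is $O_P(h^{r+\alpha}\log n)=o_P(s_n)$. By (4.12), therefore,

$$(\hat\lambda-\lambda_f)/s_n=Z_n+o_P(1).$$

Le Cam's third lemma and (4.14) now give the stated limit under $f_{n,t}$.

For the lower bound we use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Given (4.14) and (4.15), it states that

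$$\sup_{I\ \mathrm{finite}}\liminf_n\max_{t\in I}E_{f_{n,t}}\mathcal L\{(\lambda_n^*-\lambda_{f_{n,t}})/s_n\}\ge E\mathcal L\{N(0,1)\}$$

for every nonnegative loss $\mathcal L$ whose sublevel sets are closed, convex and symmetric. Take $\mathcal L(x)=1\{|x|>z\}$. Q.E.D.

We shall twice use a standard two-point bound. If $n\int(f_1-f_0)^2/f_0\le1/2$, the laws of the two samples satisfy

$$d_{TV}\le\tfrac12(e^{1/2}-1)^{1/2}<\tfrac12 . \tag{4.16}$$

*Proof of Theorem 2* Part (i) follows from Proposition 4.1, (4.8) and Markov's inequality.

For (ii), it suffices to find densities $f_n$ that satisfy, for large $n$,

$$\|f_n-f\|_r\le\varepsilon,\qquad |f_n-f|_2\to0,\qquad n\int\frac{(f_n-f)^2}f\le\frac12,\qquad |\lambda_{f_n}-\lambda_f|\asymp\rho_n(\lambda_f).$$

Indeed, Lemma 4.3 then places $f_n$ in a fixed class $\mathcal F_r(M)$, and $\rho_n(\lambda_{f_n})\sim\rho_n(\lambda_f)$. By (4.16), under one of the two densities any estimator errs by at least $|\lambda_{f_n}-\lambda_f|/2$ with probability at least $1/4$.

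If $\alpha=\alpha(\lambda_f)\ge1/2$, take $f_n=f_{n,1/2}$ from the preceding proof.

If $\alpha<1/2$, choose $\eta\in C_c^\infty(1,2)$ with $\int\eta=0$ and $\int x^{\alpha-1}\eta\ne0$. Put

$$f_n=f+\delta_n,\qquad \delta_n(x)=\varepsilon'h^r\eta(x/h).$$

Since $f(0)>0$, this is a density for large $n$. We have $\|\delta_n\|_r\le C\varepsilon'$, $|\delta_n|_2=O(h^r)$ and $n\int\delta_n^2/f\le C\varepsilon'^2$. The first three requirements therefore hold for small $\varepsilon'$.

By (4.5),

$$\int\psi_f\delta_n\sim\varepsilon'\kappa\, h^{r+\alpha}\log(1/h)\int x^{\alpha-1}\eta(x)\,dx,$$

with the logarithm omitted when $\lambda_f=1/3$. This has exact order $\rho_n(\lambda_f)$. The remainder in Lemma 4.3 is only $O(h^{2r+\alpha}\log n)$, so the fourth requirement holds.

It remains to check the Hölder assertion. The Hölder norm of order $r$ of $\delta_n$ is at most $C\varepsilon'$. At a critical power, that of $u_n$ is $O(h^{-r-1/2}\log n)$, so that of $f\xi_n$ tends to zero. Between the critical powers, the same conclusion holds if $u_n$ converges slowly enough. Q.E.D.

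*Proof of Theorem 4* We use the classical Baire category argument of the uniform boundedness principle.

The quantities $D^je^{-tx}$, $j\le5$, are bounded uniformly in $x>0$ and $t\in[0,1]$. Together with Taylor's formula at zero, this gives $\|fu\|_r\le C\|u\|$. Also $\sup|u|\le\|u\|$. By Lemma 4.3 we may choose $\varepsilon\le1/2$ so that, throughout the ball, $f_u$ satisfies A1–A2, and $\lambda_{f_u}$ is continuous in $u$ and lies outside $[-1/4,3/10]$.

Fix $u$ in the ball and write $\psi=\psi_{f_u}$. By Lemma 4.2, $\psi$ belongs to $L^1(P)$ but not to $L^2(P)$. We claim that

$$\sup\Big\{\Big|\int\psi vf\Big|:\ v\in\mathcal E,\ \int v^2f\le\tfrac14\Big\}=\infty . \tag{4.17}$$

Otherwise there would be a $\zeta\in L^2(P)$ with $\int(\psi-\zeta)vf=0$ for all $v\in\mathcal E$. Take $v(x)=e^{-tx}-Ee^{-tX}$, and put $c_0=\int(\psi-\zeta)f$. The Laplace transform of the integrable function $(\psi-\zeta-c_0)f$ then vanishes on $[0,1]$. By analyticity and uniqueness, that function vanishes almost everywhere. This contradicts $\psi\notin L^2(P)$ and proves (4.17).

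For $k=1,2,\dots$, let $\mathcal U_k$ be the set of $u$ in the ball such that

$$\Pr\nolimits_{f_u}\{\sqrt n\,|\lambda_n^*-\lambda_{f_u}|\le k\}\ge3/4\quad\text{for all }n .$$

Every $u$ at which $\lambda_n^*$ is root-$n$ consistent lies in some $\mathcal U_k$. Each $\mathcal U_k$ is relatively closed, because $\lambda_{f_u}$ is continuous in $u$ and, for fixed $n$, the law of the sample is continuous in total variation.

Suppose that $u$ were an interior point of $\mathcal U_k$. By (4.17), choose $v$ with $\int v^2f\le1/4$ and $|\int\psi vf|>2k$. For large $n$, the point $u'=u+v/\sqrt n$ lies in $\mathcal U_k$, and Lemma 4.3 gives

$$\sqrt n\,|\lambda_{f_{u'}}-\lambda_{f_u}|=\Big|\int\psi vf\Big|+O(n^{-1/2})>2k .$$

The events in the definition of $\mathcal U_k$ for $u$ and $u'$ are then disjoint. This forces $d_{TV}\ge1/2$ for the two laws of the sample. But

$$n\int(f_{u'}-f_u)^2/f_u\le2\int v^2f\le1/2,$$

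contradicting (4.16). Hence every $\mathcal U_k$ is nowhere dense, and Baire's theorem gives the final assertion. Q.E.D.

*Proof of Proposition 3.1* Let $d=\hat\tau-\tau$. Since $f\ge1/(2M)$ on a fixed neighborhood of zero, $d=O_P(1/n)$ uniformly. Given $d$ and the index of the minimum, the remaining differences are i.i.d. with density

$$f^d(x)=f(x+d)\Big/\int_d^\infty f .$$

Each $D^j$ is a linear combination of the operators $x^i(d/dx)^i$ with $i\le j$, and conversely. For small $d$ it follows that $|f^d|_5\le C$. Taylor's formula and the Hölder bound, with $r\ge5$, then give $\|f^d\|_r\le C$. The mean value theorem gives $|f^d-f|_2\le Cd$.

By Lemma 4.3, $f^d$ lies in a fixed class $\mathcal F_r(M'')$, and $|\lambda_{f^d}-\lambda_f|\le Cd$. Apply Theorem 2(i) conditionally on $d$, on the event $d\le n^{-3/4}$, whose probability tends to one uniformly. On this event $\rho_{n-1}(\lambda_{f^d})\asymp\rho_n(\lambda_f)$ and $d=o(\rho_n(\lambda_f))$, which proves the result. Q.E.D.

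## References

Bickel, P. J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā, Series A*, **50**, 381–393.

Cheng, M.-Y. (1997) Boundary aware estimators of integrated density derivative products, *Journal of the Royal Statistical Society, Series B*, **59**, 191–203.

Fan, J. and Marron, J. S. (1992) Best possible constant for bandwidth selection, *The Annals of Statistics*, **20**, 2057–2070.

Hall, P. and Marron, J. S. (1987) Estimation of integrated squared density derivatives, *Statistics and Probability Letters*, **6**, 109–115.

Khan, S. and Tamer, E. (2010) Irregular identification, support conditions, and inverse weight estimation, *Econometrica*, **78**, 2021–2042.

Laurent, B. (1997) Estimation of integral functionals of a density and its derivatives, *Bernoulli*, **3**, 181–211.

Schick, A. and Wefelmeyer, W. (2009) Non-standard behavior of density estimators for sums of squared observations, *Statistics & Decisions*, **27**, 55–73.

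van der Vaart, A. W. (1991) On differentiable functionals, *The Annals of Statistics*, **19**, 178–204.

van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*, Springer, New York.

van Es, A. J. and Hoogstrate, A. J. (1994) Kernel estimators of integrated squared density derivatives in non-smooth cases, in *Asymptotic Statistics*, Physica-Verlag, Heidelberg.

Wand, M. P., Marron, J. S. and Ruppert, D. (1991) Transformations in density estimation, *Journal of the American Statistical Association*, **86**, 343–361.

Yang, L. (2000) Root-*n* convergent transformation-kernel density estimation, *Journal of Nonparametric Statistics*, **12**, 447–474.
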